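# Additive estimators of sums of random variables are minimax up to absolute constants in convex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many statistical targets are sums $S_n=\sum_i U_i$ of unobserved variables attached to observations $X_i$. Robbins' "$u,v$" method estimates such a sum by an unbiased additive statistic $\sum_i v_i(X_i)$, which exists only for special sums. We prove that additive statistics are minimax, up to absolute constants, once bias is allowed. We assume that the pairs $(X_i,U_i)$ are independent, that the model is convex in their laws, and that the laws of each $X_i$ are dominated. For every $n$ and every nondecreasing log-concave loss that is continuous at zero, the worst-case risk of any estimator is matched by an additive one, up to an absolute constant in the risk and in the scale of the error. This covers all power losses and fixed-width prediction intervals at all levels, with no moment or smoothness conditions. For squared error the constant is 6. The result fails for the losses $\exp(t^\gamma)$, $1<\gamma<2$. A version holds for fixed parameters under a budget, such as sparsity, wherever no unit uses more than half of the budget. In empirical Bayes problems with a convex class of priors, bounded oracle risk per unit and a training sample of size $O(n)$, bounded regret is possible exactly when Robbins' equation has a solution with uniformly bounded error variance. For Poisson mixtures with an arbitrary prior, the total intensity of the units with fewer than $k$ events has minimax squared error of order $nk\sqrt{\min\{k,\log(en)\}}$.

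## 1 Introduction

### 1.1 Problem setting

Let $(X_1,U_1),\dots,(X_n,U_n)$ be independent pairs in which $X_i$ is observed and the real variable $U_i$ is not. The target is
$$
S_n=\sum_{i=1}^n U_i .
$$
Usually $U_i=u(X_i,\theta_i)$, for a latent parameter $\theta_i$ and a utility function $u$.

In the example of Robbins (1977), $X_i$ and $Y_i$ are the accident counts of a motorist in two successive years. They are independent Poisson variables with mean $\theta_i$. The choices $U_i=\theta_iI(X_i\le\kappa)$, $U_i=I(X_i>\theta_i)$ and $U_i=I(Y_i<X_i)$ give the total-intensity, above-average and predictive above-average sums. Under Poisson sampling, the missing mass, the number of unseen species and several measures of disclosure risk have the same form; see Zhang (2005).

Favaro, Fortini and Jana (2026) proved finite-sample regret bounds for the first two sums, with a separate argument for each. They asked which properties of $u$ govern the minimax rate in general. We answer this question for arbitrary dominated kernels, by showing that the search for a good estimator can be confined to one simple family.

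### 1.2 Background on additive estimators

Call an estimator *additive* if it has the form
$$
\hat S_v=\sum_{i=1}^n v_i(X_i).
$$
The "$u,v$" method of Robbins (1988) takes $v_i=v$, where $v$ solves $E_\theta[U-v(X)]=0$ for all $\theta$. Robbins and Zhang (2000) and Zhang (2005) established its asymptotic efficiency. Zhang's Theorem 2.3 also shows that no *regular* $\sqrt n$-consistent estimator exists when the equation has no solution. Such sums motivate the plug-in procedures of Favaro and Fortini (2026) and Favaro, Fortini and Jana (2026).

For nonrandom targets there is a well-developed theory.

- Donoho and Liu (1991) related the minimax rate for a linear functional on a convex model to a two-point modulus.
- Juditsky and Nemirovski (2009) proved that affine estimators give nearly shortest confidence intervals for such functionals in Gaussian, Poisson and discrete observation schemes and their products. Ignatiadis and Wager (2022) and Petrou-Zeniou (2026) use affine minimax estimators in empirical Bayes.
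- Valiant and Valiant (2011) proved near-optimality of linear estimators for a class of symmetric properties of discrete distributions.
- The closest work is Polyanskiy and Wu (2019). They use minimax duality to show that additive estimators are optimal within constants for linear functionals under squared error. Their lower bound for fixed parameters loses an additive term proportional to the largest prior variance of a summand.

These results reach a random sum by replacing it with its mean. For bounded utilities in the i.i.d. model, this gives the order of the minimax squared error up to an additive $O(n)$. In general, however, a sum can be far easier to estimate than its mean, because the data reveal part of its fluctuation. The mean need not even exist.

### 1.3 Preview of our contributions

Our main result, Theorem 2.1, compares estimators of the random sum directly. In any convex dominated model with independent units, and for any loss satisfying Assumption 2.2, it replaces an arbitrary estimator by an additive one at the price of absolute constants. There is no remainder term, and the units need not be identically distributed. Theorem 2.2 gives the constant 6 for squared error. Theorem 2.3 treats fixed parameters under a budget, provided no unit uses more than half of it.

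The proof has two parts. Any accurate estimator of $S_n$ forces the large summands to be predictable one at a time, by predictors that work throughout the model. Once these are removed, the remaining summands are bounded, and convex duality applies to their exponential moments.

We then consider empirical Bayes regret, with bounded oracle risk per unit and a training sample of size $O(n)$. A problem about one observation determines the minimax regret up to a constant factor and a bounded additive term. Bounded regret is equivalent to the solvability of Robbins' equation with bounded error variance, with no regularity imposed on estimators. For Poisson mixtures we obtain the exact order of the minimax risk of the total-intensity sum over all priors, jointly in $n$ and $\kappa$. We also find a sharp tail threshold for the predictive above-average sum.

### 1.4 Organization of the paper

Section 2 states the comparison theorems and their limits. Section 3 deduces the results on regret, and Section 4 treats the Poisson sums. Section 5 lists what remains open. All proofs are in the appendices.

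## 2 Minimax optimality of additive estimators

### 2.1 Models and losses

Each $X_i$ takes values in an arbitrary measurable space. A *model* is a nonempty set $\mathcal P$ of tuples $P=(P_1,\dots,P_n)$. Under $P$, the pairs $(X_i,U_i)$ are independent with laws $P_i$. An estimator is a real measurable function of $(X_1,\dots,X_n)$.

**Assumption 2.1.** If $P,Q\in\mathcal P$ and $t\in[0,1]$, then $(tP_i+(1-t)Q_i)_{i\le n}\in\mathcal P$. For each $i$, all laws of $X_i$ in the model are dominated by one $\sigma$-finite measure.

For dominated kernels, this covers the two standard formulations.

- *Empirical Bayes.* The $\theta_i$ are i.i.d. from a prior $G$ in a convex class. The kernel and the utility may depend on $i$. A training observation is a unit with $U_i=0$.
- *Fixed parameters.* The vector $(\theta_1,\dots,\theta_n)$ ranges over a product set. Allowing each $\theta_i$ its own finitely supported prior makes the model convex and changes no worst-case risk.

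**Assumption 2.2.** The loss $\ell:[0,\infty)\to[0,\infty)$ is nondecreasing and continuous at $0$, and $\log\ell$ is concave, with $\log0=-\infty$.

Examples are $t^p$, $e^{\lambda t}$ and $I(t>d)$, for any $p,\lambda,d>0$.

### 2.2 General losses

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let Assumptions 2.1 and 2.2 hold, let $r>0$, and suppose that some estimator $\hat S$ satisfies*
$$
\sup_{P\in\mathcal P}E_P\,\ell(|\hat S-S_n|)\le r .
$$
*Then some additive estimator $\hat S_v$ satisfies*
$$
\sup_{P\in\mathcal P}E_P\,\ell\big(|\hat S_v-S_n|/C\big)\le Cr .
$$
*If the model is invariant under permutations of the units, one may take $v_1=\dots=v_n$.*

See Section A.2 for the proof, which gives $C=10^6$ without any attempt at optimization. Two cases are worth stating.

- If an interval $\hat S\pm d$ covers $S_n$ with probability at least $1-\delta$ throughout the model, then some interval $\hat S_v\pm Cd$ covers it with probability at least $1-C\delta$. Here $\delta>0$ may be arbitrarily small.
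- For every $p\ge1$, the best additive estimator has worst-case $L^p$ error within a factor $C^2$ of the minimax one.

### 2.3 Squared-error loss

For squared error, a different argument gives a small constant.

**Theorem 2.2.** *Let Assumption 2.1 hold, and suppose that $\sup_PE_P(\hat S-S_n)^2\le r$ for some estimator $\hat S$. Then some additive estimator satisfies, for every $P\in\mathcal P$,*
$$
|E_P(\hat S_v-S_n)|\le2\sqrt r,\qquad \operatorname{Var}_P(\hat S_v-S_n)\le2r .
$$
*In particular, its mean squared error is at most $6r$.*

See Section A.3 for the proof. Both bounds are convex in $v$. Averaging over permutations therefore gives a common function to units that the model treats symmetrically.

### 2.4 Fixed parameters under a budget

Constraints such as sparsity tie the fixed parameters together, and Assumption 2.1 no longer applies. Suppose that the law of $(X_i,U_i)$ is indexed by $\theta_i\in\Theta_i$, and that the laws of $X_i$ are dominated. Let $c_i:\Theta_i\to[0,\infty)$ be a cost that vanishes at some point $\theta_i^0$. For $s>0$, put
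$$
\Theta(s)=\Big\{\theta\in\prod_i\Theta_i:\ \sum_i c_i(\theta_i)\le s\Big\}.
$$

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. Let $\ell$ satisfy Assumption 2.2, let $r>0$, and suppose that $\sup_{\theta\in\Theta(s)}E_\theta\,\ell(|\hat S-S_n|)\le r$ for some estimator $\hat S$. Then some additive estimator satisfies*
$$
E_\theta\,\ell\big(|\hat S_v-S_n|/C\big)\le Cr
$$
*for every $\theta\in\Theta(s)$ with $\max_ic_i(\theta_i)\le s/2$. If all units have the same family of laws and the same cost, one may take $v_1=\dots=v_n$.*

See Section A.4 for the proof. The conclusion always holds on $\Theta(s/2)$. It holds on all of $\Theta(s)$ for $s$-sparse vectors with $s\ge2$.

Another case is $X_i\sim\mathrm{Poisson}(\theta_i)$ with $\sum_i\theta_i\le s$ and $\theta_i\le s/2$. An additive estimator with a common $v$ is then a linear combination of the frequencies of frequencies. The theorem shows that such estimators are optimal within constants, on this parameter set, for every sum $\sum_iu(X_i,Y_i,\theta_i)$, at every accuracy and confidence level.

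### 2.5 Limits of the comparison

Neither the growth restriction on the loss nor the restriction on single costs can simply be dropped.

**Proposition 2.4.**

*(a) Let $1<\gamma<2$ and $\ell(t)=\exp(t^\gamma)$. There are models satisfying Assumption 2.1, one for each $n$, whose minimax risks are bounded, while for every fixed $C$,*
$$
\inf_v\sup_PE_P\,\ell(|\hat S_v-S_n|/C)\to\infty .
$$

*(b) For every $n\ge2$ there is a budget problem whose minimax squared error on $\Theta(s)$ is at most $1/n$, while every additive estimator has worst-case squared error at least $1/16$ on $\Theta(s)$.*

See Section A.5 for the proof.

## 3 Minimax regret for general utility functions

Let the law of $(X,U)$ given $\theta$ be a fixed kernel, with the laws of $X$ dominated. Let the $\theta_i$ be i.i.d. from $G\in\mathcal C$, where $\mathcal C$ is convex. Estimators may also use $m\ge0$ independent training observations distributed as $X$. Write
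$$
R_{n,m}=\inf_{\hat S}\sup_{G\in\mathcal C}E_G(\hat S-S_n)^2,\qquad \sigma^2=\sup_{G\in\mathcal C}E_G\operatorname{Var}_G(U\mid X).
$$
When $\sigma^2<\infty$, the oracle Bayes estimate is $\hat S_n(G)=E_G[S_n\mid X_1,\dots,X_n]$. The minimax regret of Favaro, Fortini and Jana (2026) is
$$
\mathrm{Reg}_{n,m}=\inf_{\hat S}\sup_{G\in\mathcal C}\frac1nE_G\big(\hat S-\hat S_n(G)\big)^2 .
$$
The relevant property of the utility is how well Robbins' equation can be solved approximately. It is measured by
$$
A_n=\inf_v\sup_{G\in\mathcal C}\Big\{n^2\big(E_G[U-v(X)]\big)^2+n\operatorname{Var}_G\big(U-v(X)\big)\Big\}.
$$
The expression in braces is read as $+\infty$ if $U-v(X)$ is not square integrable.

**Theorem 3.1.**

*(a) For all $n\ge1$ and $m\ge0$,*
$$
\frac{n}{6(n+m)}A_n\le R_{n,m}\le A_n .
$$
*If $\sigma^2<\infty$, then*
$$
\frac{A_n}{6(n+m)}-\sigma^2\le\mathrm{Reg}_{n,m}\le\frac{A_n}n .
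$$

*(b) Suppose that $\sigma^2<\infty$ and $m_n=O(n)$. If some $v$ satisfies*
$$
E_G[U-v(X)]=0\ \text{ for all }G\in\mathcal C,\qquad \sup_{G\in\mathcal C}E_G\big(U-v(X)\big)^2<\infty, \tag{1}
$$
*then $\mathrm{Reg}_{n,m_n}$ is bounded. Otherwise $\mathrm{Reg}_{n,m_n}\to\infty$.*

See Appendix B for the proof. Part (b) is a minimax counterpart of Zhang's nonexistence theorem, valid for all estimators. If any plug-in method has bounded regret over $\mathcal C$ under these assumptions, then an exact "$u,v$" estimator exists on $\mathcal C$.

## 4 Finite-sample guarantees for Poisson sums

In this section $X\mid\theta\sim\mathrm{Poisson}(\theta)$.

### 4.1 The total-intensity sum

**Theorem 4.1.** *Let $U=\theta I(X\le\kappa)$ and $k=\kappa+1$, and let $\mathcal C$ consist of all priors on $[0,\infty)$. There are absolute constants $c,C>0$ such that, for all integers $n\ge1$, $\kappa\ge0$ and $0\le m\le n$,*
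$$
c\,nk\sqrt{\min\{k,\log(en)\}}\ \le\ R_{n,m}\ \le\ C\,nk\sqrt{\min\{k,\log(en)\}} .
$$

See Section C.1 for the proof, which also shows that $\sigma^2\le Ck$. The minimax regret therefore has order $k\sqrt{\min\{k,\log(en)\}}$ once this minimum exceeds an absolute constant.

For fixed $\kappa$ the regret is bounded, as Robbins' estimator $\sum_iX_iI(X_i\le k)$ already shows. That estimator has worst-case risk of order $nk^{3/2}$. It is thus rate optimal exactly when $k=O(\log n)$. For larger thresholds a biased additive estimator does better, and no estimator can remove the factor $\sqrt{\log n}$. The same factor occurs in density estimation for normal location mixtures (Kim, 2014).

### 4.2 The above-average sums

For $U=I(X>\theta)$, the function $E_\theta U$ jumps by $1/e$ at $\theta=1$, whereas $E_\theta v(X)$ is continuous. On the class of all priors on $[0,h]$, with $h>1$, this gives $A_n\ge n^2/(4e^2)$. The minimax regret is then of order $n$ when $m=O(n)$.

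The predictive sum, with $U=I(Y<X)$, behaves differently. Favaro, Fortini and Jana (2026) analyze it numerically without a "$u,v$" benchmark, but such a benchmark exists. Let $T_x$ be the coefficient of $z^x$ in $(1+z+z^2)^x$. Let $\mathsf{SubE}(s)$ be the class of priors with $G((t,\infty))\le2e^{-t/s}$ for all $t>0$.

**Corollary 4.2.** *For $U=I(Y<X)$, the unique solution of Robbins' equation is*
$$
v(x)=\tfrac12\big(1-(-1)^xT_x\big).
$$
*If $m_n=O(n)$, the minimax regret over $\mathsf{SubE}(s)$ is bounded when $s<1/8$ and tends to infinity when $s\ge1/8$.*

See Section C.2 for the proof.

## 5 Concluding remarks

In a convex dominated model with independent units, combining the observations nonadditively improves the worst-case estimation of a sum by at most absolute constants, for the losses of Assumption 2.2. Minimax lower bounds can therefore be proved by studying additive estimators alone, as in Theorem 4.1.

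The functions $v_i$ depend on the model, the loss and $n$, so our theorems make no claim about adaptation. They do not say whether a given plug-in method attains the minimax rate. Theorem 3.1 does not determine the regret when it is smaller than $\sigma^2$, or when $m$ is much larger than $n$. The best constant in Theorem 2.2 is unknown. Dependent sampling schemes, such as sampling without replacement, are not covered.

## Appendix A. Proofs of Section 2

### A.1 Preliminary lemmas

We take the dominating measures $\mu_i$ to be probability measures, and write $Z=S_n-\hat S$.

Under a given $P$, let $U_i'$ be a second draw from the conditional law of $U_i$ given $X_i$. The draws are conditionally independent of everything else. Put $D_i=U_i-U_i'$. The $D_i$ are independent and symmetric, and
$$
\sum_iD_i=Z-Z',
$$
where $Z'=\sum_iU_i'-\hat S$ has the law of $Z$.

We use Lévy's inequalities (Ledoux and Talagrand, 1991, Proposition 2.3). For independent symmetric variables, both $P(\max_j|D_1+\dots+D_j|>t)$ and $P(\max_j|D_j|>t)$ are at most $2P(|\sum_iD_i|>t)$.

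The first two lemmas are standard tools. The first is a form of a theorem of Fan (1957).

**Lemma A.1.**

*(a) Let $f_1,\dots,f_J$ be convex functions from a convex set to $(-\infty,\infty]$ whose sum is bounded below. If every combination $\sum_j\alpha_jf_j$ with all $\alpha_j>0$ takes a value $\le0$, then $\inf\max_jf_j\le0$.*

*(b) Consider any family of lower semicontinuous convex functions from a compact convex set to $(-\infty,\infty]$. If every finite convex combination takes a value $\le0$, then all the functions are $\le0$ at a common point.*

*Proof.* (a) Restrict to the nonempty convex set on which all $f_j$ are finite. Suppose that $\max_jf_j\ge\epsilon>0$ there. The convex set $\{y:\ y_j\ge f_j(v)\text{ for some }v\text{ and all }j\}$ is then disjoint from $(-\infty,\epsilon)^J$. Separation gives a probability vector $\alpha$ with $\sum_j\alpha_jf_j\ge\epsilon$. Hence $\sum_j(\alpha_j+\epsilon')f_j>0$ everywhere for small $\epsilon'>0$, a contradiction.

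(b) Each function is bounded below. By (a), the closed sets $\{f\le\epsilon\}$, $\epsilon>0$, have the finite intersection property. ∎

**Lemma A.2.** *Let $\mathcal Q$ be a convex set of laws of $(X,U)$ whose $X$-marginals are dominated by $\mu$. Let $(v^\alpha)$ be a net such that $U-v^\alpha(X)$ is eventually bounded in $L^2(Q)$, for each $Q\in\mathcal Q$. Then there are a function $v$ and a subnet along which $U-v^\alpha(X)\to U-v(X)$ weakly in every $L^2(Q)$.*

*Proof.* A universal subnet converges weakly in every $L^2(Q)$. Elements of the form $U-v(X)$ make up a closed convex subset of $L^2(Q)$, so the limit is $U-v^Q(X)$ for some $v^Q$.

If $M=(Q+Q')/2$, the inclusions of $L^2(M)$ in $L^2(Q)$ and $L^2(Q')$ are bounded. Thus $v^Q=v^M=v^{Q'}$ holds $\mu$-a.e. where both marginal densities are positive.

By Halmos and Savage (1949), the marginals have a countable subfamily with the same common null sets. Let it come from $Q^1,Q^2,\dots$. Set $v(x)=v^{Q^j}(x)$, where $j$ is the first index whose density is positive at $x$, and set $v(x)=0$ if there is none. Then $v=v^Q$ almost surely under every $Q$. ∎

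The next lemma turns predictability under each law into predictability by one rule. Its compactness argument is the classical one for randomized decision rules.

**Lemma A.3.** *Let Assumption 2.1 hold, and let $g:[0,\infty)\to[0,\infty)$ be nondecreasing. Suppose that $\sum_iE_P\,g(|D_i|+1)\le a$ for all $P\in\mathcal P$. Then there are functions $v_i$ with*
$$
\sum_iE_P\,g(|U_i-v_i(X_i)|)\le2a\qquad\text{for all }P\in\mathcal P .
$$

*Proof.* Let $\mathcal K$ be the set of arrays $q=(q_{ij})_{i\le n,\,j\in\mathbb Z}$ with $q_{ij}\in L^2(\mu_i)$, $q_{ij}\ge0$ and $\sum_jq_{ij}\le1$. It is convex, and compact in the product of the weak topologies.

For $0\le y<\sup g$, let $J_y(u)=\{j\in\mathbb Z:g(|u-j|)\le y\}$. This is an interval of integers whose size is bounded uniformly in $u$. Define
$$
f_P(q)=\sum_i\int_0^{\sup g}E_P\Big[1-\sum_{j\in J_y(U_i)}q_{ij}(X_i)\Big]dy .
$$
This is affine in $q$ and in $P$.

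Each term $E_P[q_{ij}(X_i)I(j\in J_y(U_i))]$ is continuous on $\mathcal K$, because it integrates the uniformly bounded $q_{ij}$ against an element of $L^1(\mu_i)$. The series over $j$ converges uniformly, since $\sum_jP(j\in J_y(U_i))<\infty$. The integrand is therefore continuous in $q$. It is also nonnegative and nonincreasing in $y$. So $f_P$ is the supremum of its lower Riemann sums, and is lower semicontinuous.

For a given $P$, the choice $q_{ij}=P(\lfloor U_i\rfloor=j\mid X_i)$ gives
$$
f_P(q)=\sum_iE_P\,g(|U_i-\lfloor U_i'\rfloor|)\le a .
$$
By convexity of $\mathcal P$ and Lemma A.1(b), one array $q$ satisfies $f_P(q)\le a$ for all $P$.

Let $v_i(x)$ be the least integer $j$ with $\sum_{j'\le j}q_{ij'}(x)>1/2$, or $0$ if there is none. Every interval of integers with $q_{i\cdot}(x)$-mass above $1/2$ contains $v_i(x)$. Hence
$$
I\big(g(|u-v_i(x)|)>y\big)\le2\Big(1-\sum_{j\in J_y(u)}q_{ij}(x)\Big).
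$$
Integrate over $y$, take expectations and sum over $i$. ∎

The following lemma allows hidden costs $\Gamma_i$, which are needed only for Theorem 2.3.

**Lemma A.4.** *Let the triples $(X_i,U_i,\Gamma_i)$ be independent, with $0\le\Gamma_i\le1$ and $\sum_iE\Gamma_i\le1/8$. Let $\mathcal E=\{\sum_i\Gamma_i\le2\}$, and put $\tau=P(|Z|>t/2,\ \mathcal E)$ for some $t>0$. If $\tau\le1/16$, then $\sum_iP(|D_i|>t)\le8\tau$.*

*Proof.* Redraw $(U_i',\Gamma_i')$ jointly given $X_i$. Put $H_i=\max(\Gamma_i,\Gamma_i')$ and $H=\sum_iH_i$, so that $EH\le1/4$. Given $(H_i)_i$, the $D_i$ are still independent and symmetric. Lévy's inequality gives
$$
P\big(\max_i|D_i|>t,\ H\le2\big)\le2P(|Z-Z'|>t,\ H\le2)\le4\tau .
$$
Hence $\mathcal B=\{\max_j|D_j|\le t,\ H\le1\}$ has probability at least $1-1/4-4\tau\ge1/2$.

Let $\mathcal B_i\supseteq\mathcal B$ be the same event with unit $i$ left out of the maximum and the sum. The events $\{|D_i|>t\}\cap\mathcal B_i$ are disjoint and lie in $\{\max_j|D_j|>t,\ H\le2\}$. By independence, the $i$th has probability at least $P(|D_i|>t)/2$. ∎

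The last lemma handles bounded summands. The saddle function in its fourth step adapts that of Juditsky and Nemirovski (2009) to a random target.

**Lemma A.5.** *Let Assumption 2.1 hold, with $|U_i|\le1$. Let $L\ge8$, and suppose that $P(|Z|>1)\le e^{-L}$ for all $P\in\mathcal P$. Then some additive estimator satisfies*
$$
\sup_{P\in\mathcal P}E_P\exp\big(L\,|S_n-\hat S_v|/20000\big)\le e^{2L}.
$$

*Proof.* Put $\beta=L/8\ge1$ and $\lambda=\beta/2500$. Fix $P,Q\in\mathcal P$ and let $M=(P+Q)/2$. Define
$$
\bar u_i(X_i)=E_M[U_i\mid X_i],\qquad W_i=U_i-\bar u_i(X_i),\qquad \Delta=\sum_iE_PW_i .
$$
Let $1+a_i$ be the density of the law of $X_i$ under $P$ with respect to its law under $M$. Choose versions with $|\bar u_i|\le1$ and $|a_i|\le1$ everywhere, and put $\chi=\sum_iE_Ma_i^2$.

*Step 1: the residuals are small under $M$.* Under $M$ we have $|D_i|\le2$, and $|\sum_iD_i|>2$ with probability at most $2e^{-L}$. Fix $j$ and apply Lévy's inequality with the indices above $j$ listed first. It shows that some partial sum $D_{j+1}+\dots+D_{j'}$ exceeds $2$ in absolute value with probability at most $4e^{-L}$.

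Stop the partial sums each time they have moved by more than $2$ since the previous stop. Each such move has size at most $4$. By independence, $|\sum_iD_i|>4j$ has probability at most $(4e^{-L})^j$. Therefore
$$
\prod_iE_M\cosh(\beta D_i)=E_Me^{\beta\sum_iD_i}\le\sum_{j\ge0}e^{4\beta(j+1)}(4e^{-L})^j\le e^{5\beta}.
$$
Since $W_i=E_M[D_i\mid X_i,U_i]$, Jensen's inequality gives
$$
\sum_i\log E_M\cosh(\beta W_i)\le5\beta . \tag{2}
$$

For any probability law $P'\le2M_i$ and any bounded function $\zeta$ of $(X_i,U_i)$,
$$
\log E_{P'}e^\zeta\le E_{P'}\zeta+2\log E_M\cosh(2\zeta). \tag{3}
$$
To see this, let $\zeta''$ be an independent copy of $\zeta$ under $P'$. Then
$$
E_{P'}e^{\zeta-E_{P'}\zeta}\le E\cosh(\zeta-\zeta'')\le E_{P'}\cosh(2\zeta)\le1+2\big(E_M\cosh(2\zeta)-1\big)\le\big(E_M\cosh(2\zeta)\big)^2 .
$$

*Step 2: a large shift of the residuals is visible in the data.* We claim that
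$$
\Delta\le75+19\chi/\beta . \tag{4}
$$
For $t\in[0,1]$, let $P^t=(1-t)M+tP$. Then $P^t\in\mathcal P$, $P_i^t\le2M_i$, and $\sum_iW_i$ has mean $t\Delta$ under $P^t$. Apply (3) with $\zeta=\pm\beta W_i/2$, then (2) and Markov's inequality:
$$
P^t\Big(\Big|\sum_iW_i-t\Delta\Big|>36\Big)\le2e^{10\beta-18\beta}=2e^{-L}.
$$
The statistic $T=\hat S-\sum_i\bar u_i(X_i)$ equals $\sum_iW_i-Z$. Hence $P^t(|T-t\Delta|>37)\le3e^{-L}$.

Suppose that $\Delta>75$, and take $t=75/\Delta$. The event $\{T>37\}$ has probability at most $3e^{-L}$ under $M$, and at least $1-3e^{-L}$ under $P^t$. The likelihood ratio of the observations is $\prod_i(1+ta_i)$, whose second moment under $M$ is at most $e^{t^2\chi}$. By Cauchy–Schwarz,
$$
(1-3e^{-L})^2\le3e^{-L}e^{t^2\chi}.
$$
So $t\chi\ge t^2\chi\ge L-\log4\ge4\beta$. This gives $\Delta\le75\chi/(4\beta)$ and proves (4).

*Step 3: an additive estimator for the pair $(P,Q)$.* Take $v_i=\bar u_i+a_i/(64\lambda)$, so that $|v_i|\le41$. Put
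$$
\zeta_i=\lambda(U_i-v_i(X_i))=\lambda W_i-a_i/64 .
$$
Since $E_M\zeta_i=0$ and $E_Pa_i=E_Ma_i^2$,
$$
\sum_iE_P\zeta_i=-\sum_iE_Q\zeta_i=\lambda\Delta-\chi/64 .
$$
Use convexity of $\cosh$, and the inequality $(x+y)/2\le xy$ for $x,y\ge1$, to get
$$
E_M\cosh(2\zeta_i)\le E_M\cosh(4\lambda W_i)\cdot E_M\cosh(a_i/16).
$$
We have $4\lambda\le\beta$, and $\cosh z\le1+z^2$ for $|z|\le1$. So (2) yields $\sum_i\log E_M\cosh(2\zeta_i)\le5\beta+\chi/256$.

Define
$$
\Psi_P^\pm(v)=\sum_i\log E_Pe^{\pm\lambda(U_i-v_i(X_i))}=\log E_Pe^{\pm\lambda(S_n-\hat S_v)} .
$$
By (3) and (4), each of $\Psi_P^+(v)$ and $\Psi_Q^-(v)$ is at most
$$
\lambda\Delta-\frac{\chi}{128}+10\beta\le75\lambda+\Big(\frac{19}{2500}-\frac1{128}\Big)\chi+10\beta\le11\beta .
$$

*Step 4: one estimator for all pairs.* The set $\{v:|v_i|\le41\text{ for all }i\}$ is convex and weakly compact in $\prod_iL^2(\mu_i)$. On this set, $\Psi_P^++\Psi_Q^-$ is convex and norm continuous, hence weakly lower semicontinuous. It is concave in $(P,Q)$. Step 3 and Lemma A.1(b) give one $v$ with
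$$
\sup_P\Psi_P^+(v)+\sup_Q\Psi_Q^-(v)\le22\beta .
$$
Add a common constant to the $v_i$ so that the two suprema are equal. Then $E_Pe^{\lambda|S_n-\hat S_v|}\le2e^{11\beta}\le e^{2L}$ for every $P$. ∎

### A.2 Proof of Theorem 2.1

We separate large and small summands, as is customary for sums of independent variables (Hoffmann-Jørgensen, 1974). Here the separation must be made around predictors that do not depend on $P$.

*Normalization.* Let $\eta=e^{-8}/34$, and multiply $\ell$ by $\eta/r$. Then $E_P\,\ell(|Z|)\le\eta$ for all $P$. Since $4/\eta<10^6$, it suffices to find $v$ with $E_P\,\ell(|S_n-\hat S_v|/10^6)\le4$.

If $\ell\le1$ everywhere, any $v$ will do. Otherwise $\inf\{t:\ell(t)>1\}$ is finite. It is positive, because $\ell(0)\le\eta$ and $\ell$ is continuous at $0$. Rescale the $U_i$, the estimator and the argument of $\ell$ so that it equals $1$. Thus $\ell\le1$ on $[0,1)$ and $\ell>1$ on $(1,\infty)$.

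Put $L_0=\log\ell(2)>0$ and $L=L_0+8$. By concavity, $\log\ell$ has slope at most $L_0$ beyond $2$. Together with monotonicity, this gives
$$
\ell(t)\le e^{Lt}\qquad(t\ge1). \tag{5}
$$
Markov's inequality gives $P(|Z|>2)\le\eta e^{-L_0}$.

*Large summands.* Lemma A.4, with $\Gamma_i=0$, gives $\sum_iP(|D_i|>t)\le8P(|Z|>t/2)$ for all $t\ge4$. Integrating over the level sets of the nondecreasing function $\ell(t/2)I(t>4)$ yields
$$
\sum_iE_P\big[\ell(|D_i|/2)\,I(|D_i|>4)\big]\le8\eta .
$$
The function $g(y)=\ell(y/3)I(y>6)$ satisfies $g(t+1)\le\ell(t/2)I(t>4)$. By Lemma A.3, there are functions $v_i^0$ whose residuals $\xi_i=U_i-v_i^0(X_i)$ satisfy
$$
\sum_iE_P\big[\ell(|\xi_i|/3)\,I(|\xi_i|>6)\big]\le16\eta\qquad(P\in\mathcal P). \tag{6}
$$
In particular, $\sum_iP(|\xi_i|>6)\le16\eta e^{-L_0}$.

Let $B=\sum_i|\xi_i|I(|\xi_i|>6)$. The function $y\mapsto\log\ell(4/3+y)$ is concave and nonnegative on $[0,\infty)$, hence subadditive. So for any nonempty finite family of numbers $y_i\ge2/3$,
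$$
\ell\Big(\sum_iy_i\Big)\le\prod_i\ell(4/3+y_i)\le\prod_i\ell(3y_i).
$$
Apply this to the numbers $|\xi_i|/9$ with $|\xi_i|>6$. Using $\ell(0)\le1$ and independence, we get
$$
E_P\,\ell(B/9)\le\prod_i\Big(1+E_P\big[\ell(|\xi_i|/3)I(|\xi_i|>6)\big]\Big)\le e^{16\eta}\le2 . \tag{7}
$$

*Small summands.* Put $\tilde U_i=\xi_iI(|\xi_i|\le6)/6$ and $\tilde S_n=\sum_i\tilde U_i$. The laws of the pairs $(X_i,\tilde U_i)$ form a model satisfying Assumption 2.1.

When all $|\xi_i|\le6$, the estimator $(\hat S-\hat S_{v^0})/6$ of $\tilde S_n$ has absolute error $|Z|/6$. Its error therefore exceeds $1$ with probability at most $17\eta e^{-L_0}=e^{-L}/2$. Lemma A.5 gives $v^1$ such that
$$
E_Pe^{LN}\le e^{2L},\qquad\text{where }N=|\tilde S_n-\hat S_{v^1}|/20000 .
$$
By (5),
$$
\ell(N/3)\le1+e^{LN/3}I(N\ge3)\le1+e^{LN-2L}.
$$
Hence $E_P\,\ell(N/3)\le2$.

*Conclusion.* Take $v=v^0+6v^1$. Then $|S_n-\hat S_v|\le B+120000N$, so
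$$
|S_n-\hat S_v|/10^6\le\max\{B/9,\ N/3\}.
$$
The expected loss is at most $4$, as required.

In a permutation-invariant model, take all $\mu_i$ equal. The solution sets for $q$ in Lemma A.3 and for $v$ in Lemma A.5 are convex and invariant. Averaging over permutations makes first $v_i^0$, and then $v_i^1$, independent of $i$. ∎

### A.3 Proof of Theorem 2.2

The argument combines the projection of Hájek (1968) with control of the derivative of the bias, as in Hodges and Lehmann (1951), and with minimax duality, as in Polyanskiy and Wu (2019). For an additive estimator, write
$$
z_i=U_i-v_i(X_i),\qquad b_P(v)=\sum_iE_Pz_i,\qquad V_P(v)=\sum_i\operatorname{Var}_Pz_i .
$$
Fix a finite set $F\subset\mathcal P$, with average $\bar P$. Let $\mathcal V$ be the convex set of those $v$ for which every $z_i$ lies in $L^2(\bar P_i)$.

*Three laws.* Let $P,Q,R$ be convex combinations of the members of $F$, where $R$ has all weights positive. We find $v\in\mathcal V$ with
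$$
b_P(v)-b_Q(v)\le4\sqrt r,\qquad V_R(v)\le2r . \tag{8}
$$
For $|t|\le1$, let
$$
M^t=\tfrac12R+\tfrac{1+t}4P+\tfrac{1-t}4Q\in\mathcal P .
$$
The laws $M_i^t$ and $\bar P_i$ have bounded densities with respect to each other. The function $\varphi(t)=E_{M^t}Z$ is a polynomial with $|\varphi|\le\sqrt r$ on $[-1,1]$. By the mean value theorem, $\varphi'(t)\le\sqrt r$ for some $t$. Fix this $t$.

Put $z_i=E_{M^t}[Z\mid X_i,U_i]$. The variable $Z-U_i$ depends on unit $i$ only through $X_i$. By independence, $z_i=U_i-v_i(X_i)$ for some $v\in\mathcal V$. Differentiating the product measure gives
$$
\varphi'(t)=\tfrac14\big(b_P(v)-b_Q(v)\big),
$$
which is the first bound in (8).

The centered $z_i$ are projections of $Z$ on mutually orthogonal subspaces, so $V_{M^t}(v)\le r$. Since $R_i\le2M_i^t$, the second bound follows.

*Finitely many laws.* Consider on $\mathcal V$ the convex functions
$$
b_{P'}-b_{Q'}-4\sqrt r\quad(P',Q'\in F),\qquad V_{R'}-2r\quad(R'\in F).
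$$
Their sum is bounded below, because the terms $b$ cancel. Now $b_P$ is affine in $P$ and $V_R$ is concave in $R$. So (8) shows that every combination with positive weights takes a value $\le0$.

Apply Lemma A.1(a), and add a constant to center the biases. For each $\epsilon\in(0,1)$ we obtain $v^{F,\epsilon}$ with
$$
|b_P(v^{F,\epsilon})|\le2\sqrt r+\epsilon,\qquad V_P(v^{F,\epsilon})\le2r+\epsilon\qquad(P\in F).
$$

*All laws.* Fix $P^0\in\mathcal P$, and consider only sets $F$ that contain it. Move constants between the $v_i^{F,\epsilon}$ so that $E_{P^0}z_i$ is the same for all $i$. These means are then bounded.

Given $P$, the set $F$ eventually contains $M=(P+P^0)/2$. Then $\operatorname{Var}_Mz_i\le2r+1$ and $|E_Mz_i-E_{P^0}z_i|^2\le2\operatorname{Var}_Mz_i$. Hence $z_i$ is eventually bounded in $L^2(M_i)$, and so in $L^2(P_i)$.

Apply Lemma A.2 to each coordinate in turn, as $F$ increases and $\epsilon\downarrow0$. Means are weakly continuous and variances are weakly lower semicontinuous. The limit therefore has the stated properties. ∎

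### A.4 Proof of Theorem 2.3

Rescale the costs so that $s=2$, and discard all parameter values of cost above $1$. Normalize the loss, and define $\eta$, $L_0$ and $L$, as in Section A.2.

Draw the $\theta_i$ independently from finitely supported priors, and put $\Gamma_i=c_i(\theta_i)$. Let $\mathcal P^{(1)}$ and $\mathcal P^{(2)}$ be the models given by the tuples of priors with
$$
\sum_iE\Gamma_i\le\frac18\qquad\text{and}\qquad\sum_iE\big(e^{L\Gamma_i}-1\big)\le\frac L8,
$$
respectively. Both satisfy Assumption 2.1, and $\mathcal P^{(2)}\subseteq\mathcal P^{(1)}$. With $\mathcal E=\{\sum_i\Gamma_i\le2\}$, the hypothesis gives $E[\ell(|Z|)I(\mathcal E)]\le\eta$ in both models.

*Large summands.* Repeat the derivation of (6), now using Lemma A.4 with these costs. This gives $v^0$ for which (6) holds on $\mathcal P^{(1)}$.

Let $\theta\in\Theta(2)$ and $\alpha=1/16$. The priors $\alpha\delta_{\theta_i}+(1-\alpha)\delta_{\theta_i^0}$ define a member of $\mathcal P^{(1)}$. So (6) holds at $\theta$ with $256\eta$ in place of $16\eta$. As in (7), $E_\theta\,\ell(B/9)\le e^{256\eta}\le2$.

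*Small summands.* On $\mathcal P^{(2)}$, Markov's inequality gives $P(\mathcal E^c)\le e^{L/8-2L}\le e^{-L}/2$. The estimator of $\tilde S_n$ used in Section A.2 therefore errs by more than $1$ with probability at most $e^{-L}$. Lemma A.5 gives $v^1$ with $\Psi^\pm_P(v^1)\le2L$ on $\mathcal P^{(2)}$, where $\Psi^\pm$ now refers to the $\tilde U_i$.

The point $\theta^0$ belongs to $\mathcal P^{(2)}$, and $\Psi^++\Psi^-\ge0$ by Cauchy–Schwarz. Hence $\Psi^\pm_{\theta^0}(v^1)\ge-2L$.

For $\theta\in\Theta(2)$, let the $i$th prior give mass $\pi_i=\alpha e^{-Lc_i(\theta_i)}$ to $\theta_i$, and the remaining mass to $\theta_i^0$. The resulting $P$ lies in $\mathcal P^{(2)}$, since
$$
\sum_i\pi_i\big(e^{Lc_i(\theta_i)}-1\big)\le\alpha L\sum_ic_i(\theta_i)\le L/8 .
$$
For real $x$ and $y$, the arithmetic–geometric mean inequality gives
$$
\log\big(\pi_ie^x+(1-\pi_i)e^y\big)\ge\alpha\big(x-Lc_i(\theta_i)\big)+(1-\alpha)y .
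$$
Apply this to the $i$th terms of $\Psi^\pm_\theta$ and $\Psi^\pm_{\theta^0}$, and sum over $i$:
$$
2L\ge\Psi_P^\pm(v^1)\ge\alpha\big(\Psi_\theta^\pm(v^1)-2L\big)-2L .
$$
Thus $\Psi_\theta^\pm(v^1)\le66L$, and $E_\theta e^{LN}\le e^{67L}$. By (5), $\ell(N/68)\le1+e^{LN-67L}$, so $E_\theta\,\ell(N/68)\le2$.

*Conclusion.* With $v=v^0+6v^1$ we have $|S_n-\hat S_v|/10^8\le\max\{B/9,\ N/68\}$. This proves the theorem with $C=10^8$. For identical units both auxiliary models are permutation invariant, and we average as before. ∎

### A.5 Proof of Proposition 2.4

(a) Use the fixed-parameter model in which $\theta_i=(x_i,p_i)$, with $x_i\in\{1,1/2,1/3,\dots\}$, $p_i\in[0,1]$ and $p_ix_i^2\le1/n$. Let $X_i=x_i$ with probability $p_i$ and $X_i=0$ otherwise. Let $U_i=p_ix_i$.

For $j\ge1$, put $\hat S_j=\sum_iX_iI(X_i\le1/j)$. Its absolute bias is at most $j\sum_ip_ix_i^2\le j$, and its variance is at most $1$. By Bernstein's inequality, the interval $\hat S_j\pm2j$ misses $S_n$ with probability at most $2e^{-3j^2/8}$.

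Combine these intervals as in Devroye, Lerasle, Lugosi and Oliveira (2016). Take the least index from which onward they have a common point, and let $\hat S$ be the midpoint of their intersection. Such an index exists, since all intervals with $j\ge n$ contain $0$. Then
$$
P(|\hat S-S_n|>4j)\le\sum_{j'\ge j}2e^{-3j'^2/8}.
$$
As $\gamma<2$, the risk of $\hat S$ is bounded uniformly in $n$.

Now suppose that additive estimators have bounded risk under $\ell(\cdot/C)$, along a sequence $n\to\infty$. The loss is convex, so we may assume $v_1=\dots=v_n=v$. All biases are then bounded by some constant $K$.

Fix an admissible $x\le1/(4K)$. Taking all $p_i=0$ gives $|nv(0)|\le K$. Taking all $\theta_i=(x,1/(nx^2))$ gives
$$
\Big|nv(0)+\frac{v(x)-v(0)}{x^2}-\frac1x\Big|\le K .
$$
Hence $v(x)-v(0)\ge x-2Kx^2\ge x/2$.

At this second parameter, $\hat S_v-S_n\ge xN_n/2-K-1/x$, where $N_n$ counts the nonzero observations. The law of $N_n$ tends to the Poisson law with mean $1/x^2$, under which $\exp(cN^\gamma)$ has infinite mean for every $c>0$. By Fatou's lemma the risk tends to infinity, a contradiction.

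(b) Give each unit three possible types.

| Type | Cost | $U$ | $X$ |
|---|---|---|---|
| 0 | $0$ | $0$ | $0$ |
| 1 | $s$ | $1$ | $1$ |
| 2 | $s/n$ | $0$ | $1$ with probability $1/n$, otherwise $2$ |

Estimate $S_n$ by $1$ if one observation equals $1$ and all others equal $0$, and by $0$ otherwise. On $\Theta(s)$, this errs only when exactly one unit has type 2 and that unit shows $1$. Its risk is at most $1/n$.

Suppose that an additive estimator has risk at most $1/16$. By convexity we may take a common $v$.

- If all units have type 0, we get $|nv(0)|\le1/4$.
- If one unit has type 1, we then get $v(1)\ge1/2$.
- If all units have type 2, the bias bound gives $v(1)+(n-1)v(2)\le1/4$, so $v(2)<0$.

In the last configuration the variance is $(1-1/n)(v(1)-v(2))^2\ge1/8$, a contradiction. ∎

## Appendix B. Proofs of Section 3

**Proof of Theorem 3.1.** (a) The expression in braces in the definition of $A_n$ is the risk of $\sum_iv(X_i)$. So $R_{n,m}\le A_n$.

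For the lower bound, let $r>R_{n,m}$. Apply Theorem 2.2 to all $n+m$ units, and average over permutations within each sample. This gives functions $v$ and $v'$ such that, for all $G\in\mathcal C$,
$$
\big(nE_G[U-v]-mE_Gv'\big)^2+n\operatorname{Var}_G(U-v)+m\operatorname{Var}_Gv'\le6r .
$$
Put $\tilde v=v+(m/n)v'$. The first term equals $n^2(E_G[U-\tilde v])^2$. By Cauchy–Schwarz,
$$
n\operatorname{Var}_G(U-\tilde v)\le\Big(1+\frac mn\Big)\big\{n\operatorname{Var}_G(U-v)+m\operatorname{Var}_Gv'\big\}.
$$
Hence $A_n\le6r(n+m)/n$. The regret bounds follow from
$$
E_G(\hat S-S_n)^2=E_G\big(\hat S-\hat S_n(G)\big)^2+nE_G\operatorname{Var}_G(U\mid X).
$$

(b) If (1) holds, then $A_n=O(n)$ and the regret is bounded.

Conversely, suppose that the regret is bounded along a subsequence. By (a), there are a constant $K$ and functions $v^{(n)}$ such that, along this subsequence and for all $G$,
$$
|E_G[U-v^{(n)}]|\le\sqrt{K/n},\qquad E_G\big(U-v^{(n)}\big)^2\le K .
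$$
Lemma A.2 provides a limit $v$, and this limit satisfies (1). ∎

## Appendix C. Proofs of Section 4

Write $p_\theta$ for the Poisson probability mass function. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### C.1 Proof of Theorem 4.1

Put $\Lambda=\min\{k,\log(en)\}$. By Theorem 3.1(a), it suffices to show that $A_n$ has order $nk\sqrt\Lambda$. We use $e^{-1}\le\sqrt k\,p_k(k)\le1$.

*Reduction.* Let $W=(\theta-X)I(X<k)$. Then
$$
E_\theta W=kp_\theta(k),\qquad E_\theta W^2\le Ck .
$$
Indeed, the second moment is at most $\theta$ when $\theta\le2k$. Otherwise it is at most $\theta^2P_\theta(X\le\theta/2)\le C$. In particular $\sigma^2\le Ck$.

Write an arbitrary $v$ as $v(x)=xI(x<k)+kw(x)$, so that $U-v(X)=W-kw(X)$. Put
$$
B(w)=\sup_\theta|p_\theta(k)-E_\theta w|,\qquad V(w)=\sup_\theta E_\theta w^2 .
$$
Let $\rho$ be the worst-case risk of $\hat S_v$. Then
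$$
\rho\le n^2k^2B(w)^2+2nk^2V(w)+Cnk . \tag{9}
$$
Point-mass priors give the converse bounds
$$
n^2k^2B(w)^2\le\rho,\qquad k^2V(w)\le2\rho/n+Ck . \tag{10}
$$

*Upper bound.* Robbins' choice $w(x)=I(x=k)$ has $B(w)=0$ and $V(w)=p_k(k)$. Its risk is at most $Cnk^{3/2}$ by (9), and at least $nk^2p_k(k)$ at $\theta=k$. This settles the case $k\le C_0\log(en)$, where $C_0\ge1$ is an absolute constant chosen below.

Otherwise $\Lambda=\log(en)$. Let $\omega=\sqrt{C_0\Lambda/k}\le1$, and take the damped sinc kernel
$$
w(k+j)=\frac{\sin(\omega j)}{\pi j}\,e^{-j^2/(2k)}=\frac1{2\pi}\int_{-\pi}^\pi\hat w(\phi)e^{\mathrm ij\phi}\,d\phi .
$$
Here $\hat w(\phi)$ is the probability that a $N(\phi,1/k)$ variable lies in $[-\omega,\omega]+2\pi\mathbb Z$. So $0\le\hat w\le1$, and $1-\hat w(\phi)\le2e^{-k\omega^2/8}$ for $|\phi|\le\omega/2$.

On $[-\pi,\pi]$ we have $|E_\theta e^{\mathrm i\phi X}|\le e^{-\theta\phi^2/5}$. For $\theta\ge k/2$, it follows that
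$$
|p_\theta(k)-E_\theta w|\le\frac1{2\pi}\int_{-\pi}^\pi(1-\hat w(\phi))e^{-k\phi^2/10}d\phi\le Ck^{-1/2}e^{-ck\omega^2},
$$
and
$$
E_\theta w^2\le\max_xp_\theta(x)\sum_xw(x)^2\le C\omega/\sqrt k .
$$

For $\theta<k/2$, we have $P_\theta(X\ge3k/4)\le e^{-ck}$. Also $|w|\le1$ everywhere and $|w|\le e^{-k/32}$ below $3k/4$. Since $k^{-1/2}\le\omega\le1$, the same two bounds hold.

Now (9) gives $\rho\le Cn^2ke^{-2cC_0\Lambda}+Cnk\sqrt{C_0\Lambda}$, with $c$ and $C$ independent of $C_0$. Choose $C_0\ge1/(2c)$.

*Lower bound for bounded $\Lambda$.* Let $G$ be uniform on $\{k,k+\sqrt k\}$. On the event $\{k-2\sqrt k\le X<k\}$, the ratio $p_{k+\sqrt k}/p_k$ lies between two positive absolute constants. This event has probability at least $c$. So
$$
A_n\ge nE_G\operatorname{Var}_G(U\mid X)\ge cnk .
$$
We may therefore assume from now on that $\Lambda$ exceeds a large absolute constant.

*Lower bound for large $\Lambda$.* Suppose that $\rho=\epsilon nk\sqrt\Lambda$ with $\epsilon\le1$. We show that $\epsilon\ge c$. By (10) and $n\ge e^{\Lambda-1}$,
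$$
\sqrt k\,B(w)\le e^{-\Lambda/3},\qquad kV(w)\le2\epsilon\sqrt\Lambda+C . \tag{11}
$$
We first show that $w$ and $I(x=k)$ have nearly the same low-order polynomial coefficients. This uses analytic continuation of the bias, in the spirit of Polyanskiy and Wu (2019).

The orthonormal Charlier polynomials $\psi_j$ in $L^2(p_k)$ have generating function
$$
\frac{p_{k+y\sqrt k}(x)}{p_k(x)}=\sum_{j\ge0}\psi_j(x)\frac{y^j}{\sqrt{j!}},\qquad y\in\mathbb C .
$$
Its norm in $L^2(p_k)$ is $e^{|y|^2/2}$. Let $g(x)=I(x=k)-w(x)$, with coefficients $g_j=E_k[g\psi_j]$. The function
$$
F(y)=\sqrt k\sum_xg(x)p_{k+y\sqrt k}(x)=\sqrt k\sum_{j\ge0}g_j\frac{y^j}{\sqrt{j!}}
$$
is entire. The inequality $|(1+z)e^{-z}|\le e^{|z|^2/2}$ gives $|p_{k+y\sqrt k}(k)|\le p_k(k)e^{|y|^2/2}$. Hence
$$
|F(y)|\le\big(1+\sqrt{kV(w)}\big)e^{|y|^2/2}.
$$

Let $R=\sqrt{\Lambda/10}\le\sqrt k$. By (11), $|F|\le e^{\Lambda/15}$ on the disc $|y|\le R$, and $|F|\le e^{-\Lambda/3}$ on its real diameter. In either half-disc, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac13>\frac12$ at points with $|y|\le R/3$. By the two-constants theorem, $|F|\le e^{-2\Lambda/15}$ on $|y|\le R/3$.

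Let $J$ be the largest odd integer not exceeding $R^2/9=\Lambda/90$. Cauchy's estimate and $j!\le j^j$ give
$$
\sqrt k\,|g_j|\le e^{-2\Lambda/15}\qquad(0\le j\le J). \tag{12}
$$

Next we construct a polynomial $q$ of degree below $J$ with
$$
q(k)=1,\qquad E_kq^2\le C/\sqrt J . \tag{13}
$$
Put $y=(x-k)/\sqrt k$ and $z=y/(8\sqrt J)$. Let $q=\pm\mathsf T_J(z)/(Jz)$, where $\mathsf T_J$ is the Chebyshev polynomial and the sign makes $q(k)=1$.

For $|z|\le1$ we have $|q|\le\min\{1,d/|x-k|\}$, where $d=8\sqrt{k/J}\ge1$. Since $p_k\le k^{-1/2}$, this region contributes at most $Cd/\sqrt k\le C/\sqrt J$ to $E_kq^2$.

For $|z|>1$ we have $|q|\le(2|z|)^J$. The bound $E_ke^{\pm ty}\le e^{t^2}$ holds for $0\le t\le\sqrt k$. Taking $t=\sqrt J$ gives $E_ky^{2J}\le(4J)^J$. So this region contributes at most $4^{-J}$, which proves (13).

Finally, $p_k(k)=E_k[wq]+E_k[gq]$. By Cauchy–Schwarz, (12) and (13),
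$$
e^{-1}\le\sqrt k\,p_k(k)\le CJ^{-1/4}\Big(\sqrt{kV(w)}+\sqrt J\,e^{-2\Lambda/15}\Big).
$$
For large $\Lambda$ this forces $kV(w)\ge c\sqrt\Lambda$. Comparison with (11) gives $\epsilon\ge c$. ∎

### C.2 Proof of Corollary 4.2

By symmetry, $E_\theta U=\{1-P_\theta(X=Y)\}/2$. Fourier inversion gives
$$
P_\theta(X=Y)=\frac1\pi\int_0^\pi e^{-2\theta(1-\cos\phi)}d\phi=E_\theta\Big[\frac1\pi\int_0^\pi(2\cos\phi-1)^Xd\phi\Big].
$$
Since $T_x=\frac1\pi\int_0^\pi(1+2\cos\phi)^xd\phi$, the last expression equals $E_\theta[(-1)^XT_X]$. So the stated $v$ solves Robbins' equation. It is the only solution, by completeness of the Poisson family.

The class $\mathsf{SubE}(s)$ is convex. It contains $\delta_0$, and for each $\theta$ it contains $(1-\epsilon)\delta_0+\epsilon\delta_\theta$ for small $\epsilon>0$. Any function satisfying (1) must therefore equal $v$. By Theorem 3.1(b), it remains to decide when $\sup_GE_GT_X^2$ is finite.

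Laplace's method shows that $T_x$ lies between constant multiples of $3^x/\sqrt{x+1}$. Moreover,
$$
E_\theta\frac{9^X}{X+1}=\frac{e^{8\theta}-e^{-\theta}}{9\theta}.
$$
If $s<1/8$, then $\int e^{8\theta}G(d\theta)$ is bounded on $\mathsf{SubE}(s)$, and the supremum is finite. If $s\ge1/8$, the exponential prior with mean $s$ belongs to $\mathsf{SubE}(s)$ and gives $E_GT_X^2=\infty$. ∎

## References

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* 19.

Fan, K. (1957). Existence theorems and extreme solutions for inequalities concerning convex functions or linear transformations. *Math. Z.* 68.

Favaro, S. and Fortini, S. (2026). Quasi-Bayes empirical Bayes estimation of sums of random variables. arXiv:2606.21707.

Favaro, S., Fortini, S. and Jana, S. (2026). Poisson empirical Bayes estimation of sums of random variables via minimum-distance methods. arXiv:2610.07190.

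Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* 39.

Halmos, P. R. and Savage, L. J. (1949). Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Ann. Math. Statist.* 20.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.*

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* 52.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.

Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* 37.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* 20.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

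Petrou-Zeniou, A. (2026). Uncertainty in compound decisions. arXiv:2610.15672.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Robbins, H. (1977). Prediction and estimation for the compound Poisson distribution. *Proc. Natl. Acad. Sci. USA* 74.

Robbins, H. (1988). The $u,v$ method of estimation. In *Statistical Decision Theory and Related Topics IV*. Springer.

Robbins, H. and Zhang, C.-H. (2000). Efficiency of the $u,v$ method of estimation. *Proc. Natl. Acad. Sci. USA* 97.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *Proc. 52nd IEEE Symp. Foundations of Computer Science*.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Ann. Statist.* 33, 2022–2041.
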